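# Superlinearly convergent distributed strongly convex optimization over unknown time-varying networks

Claude

*Autonomous unpublished manuscript*

A group of $n\ge2$ agents seeks the solution $y_*$ of the strongly convex problem

$$\min_{y\in\mathbb R^p} f(y)=\sum_{i=1}^n f_i(y),\tag{1}$$

in which $f_i$ is accessible to agent $i$ alone. In each communication round, an agent receives one weighted sum of the messages of its neighbors. We ask how fast (1) can be solved when the graph and the weights are unknown and change from round to round.

Xu et al. [1] introduced the second-order method DOAOC for a fixed undirected network. Their main theorem says that its iterates, provided they converge, approach the solution of a penalized version of (1) superlinearly. Iteration $k$ takes $k+1$ rounds, so the rate per round is in general linear. The methods of [2, 3] also need more rounds per iteration as the accuracy increases. Exact averaging avoids this growth, but the flooding in [4] needs separately received messages, and the finite-time consensus in [5] needs fixed weights. For time-varying weights, the guarantees known to us are at best linear [6, 7]. Appendix A discusses further work and credits the ideas we borrow.

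We propose a census-based distributed Newton method (CDN) for smooth problems on uniformly connected networks. The results are asymptotic and assume exact arithmetic. (i) CDN converges from every starting point, and its limit is the exact solution of (1). (ii) Its rate is superlinear in the total number of rounds, with messages of any fixed length $b\ge2$. (iii) The network may be directed and time-varying. The agents have no identifiers and know no constant of the network or of the objective. (iv) For Lipschitz Hessians, a variant attains the order $2^{1/(D\lceil n/b\rceil)}$ per round, where $D$ is the time information needs to cross the network. No algorithm in this communication model can guarantee more than $2^{1/(D\lceil (n-1)/b\rceil)}$, even with exponentially many local evaluations. The two orders coincide unless $b$ divides $n-1$.

***Problem formulation.*** The agents share a round counter $t=1,2,\dots$. In round $t$, agent $i$ sends a vector $s^i(t)\in\mathbb R^b$ and receives only

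$$\hat s^i(t)=\sum_{l=1}^n w_{il}(t)s^l(t).\tag{2}$$

It sees neither the individual terms nor the weights $W(t)=(w_{il}(t))$. DOAOC communicates in this way, with $b=p$ and a constant matrix. Put $\bar f=f/n$.

**Assumption 1.** Each $f_i$ is of class $C^2$, and $mI\preceq\nabla^2\bar f\preceq MI$ on $\mathbb R^p$ for some $0<m\le M<\infty$.

**Assumption 2.** The Hessian $\nabla^2\bar f$ is Lipschitz continuous.

**Assumption 3.** Each $W(t)$ is nonnegative and column stochastic, and its nonzero entries are at least a constant $\gamma\in(0,1]$. There is an integer $D\ge1$ such that $W(t+D-1)\cdots W(t)$ has positive entries for every $t$.

Assumption 1 is weaker than its counterpart in [1], since the individual $f_i$ may be nonconvex. The network of [1] satisfies Assumption 3 with $D$ equal to its diameter. More generally, the positivity condition holds with $D=(n-1)B$ if the diagonals are positive and the union of any $B$ consecutive graphs is strongly connected.

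Let $x^i(t)$ be the estimate of agent $i$ after round $t$, and let $e(t)=\max_i\|x^i(t)-y_*\|$. Convergence is *superlinear per round* if $e(t)^{1/t}\to0$. It has *order at least* $\theta>1$ if, for each $\theta'\in(1,\theta)$, we have $e(t)\le\exp(-(\theta')^t)$ for all large $t$.

**Remark 1.** The convergence hypothesis in [1, Theorem 1] cannot be deleted. Let $p=1$ and $f_i'(y)=y+2\psi(y)$ for all $i$, where $\psi(y)=(3y-y^3)/2$ on $[-1,1]$ and $\psi(y)=\operatorname{sign}y$ elsewhere. Then $1\le f_i''\le4$, and every step size $\eta$ allowed in that theorem gives $\rho=1-\eta\in(1/2,1)$. From a common starting point, all agents follow the same sequence. For $|y_k|\ge1$ it obeys

$$y_{k+1}=-2\operatorname{sign}y_k+\rho^{k+1}(y_k+2\operatorname{sign}y_k).$$

Choose $K$ with $\rho^{K+1}\le1/4$ and put $y_0=4\rho^{-K(K+1)/2}-2$. Then $y_K=2$, and afterwards the iterates alternate between $[-2,-1]$ and $[1,2]$.

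***Distributed optimization via census.*** The unknown weights in (2) cancel in one situation. If some agents send the same vector $(1,v)$ and all others send zero, every agent receives a multiple of $(1,v)$. CDN therefore sorts the agents into classes with identical data, finds the proportion of each class, and lets the classes transmit in turn.

A *slot of length $N$* consists of $N$ rounds. In the first, each agent sends a vector of its choice. In the others, it forwards what it has just received. A slot thus applies a product of $N$ weight matrices. Unused coordinates are zero, and a quotient with zero denominator is read as zero.

Put $q=p+p(p+1)/2$. Time is divided into epochs $j=1,2,\dots$. Epoch $j$ is a census followed by a work period of $2^j$ rounds. The work period is made of *sweeps*, each of which tries to average vectors $v^1,\dots,v^n\in\mathbb R^q$. Let $v^i(t)$ be the input of agent $i$ to the sweep it is running in round $t$, or zero if there is none.

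The *record* of agent $i$ in epoch $j$ has two parts:

- the binary digits $\lfloor2^hv\rfloor\bmod2$, for all integers $|h|\le j$ and all coordinates $v$ of $v^i(1),\dots,v^i(j-1)$;
- for each earlier epoch, the agent's slot length, number of classes, own class number and alarm bit, all defined below.

It is written in a fixed format as a string of $\ell_j=O(j^2)$ bits. In epoch $j$, every agent clears its alarm bit and proceeds as follows.

*Step 1 (census).* A set of agents is *polled* in a slot of length $j$, in which its members send $(1,1)$ and the others send $(0,1)$. Each agent divides the first received coordinate by the second and rounds to a nearest fraction in $[0,1]$ with denominator at most $j$.

Start with a list containing the empty string and make $\ell_j$ passes. In a pass, go through the one-bit extensions of the listed strings in lexicographic order, and for each poll the agents whose record begins with it. The extensions with a positive result, truncated to the first $j$, form the new list. Each pass is padded to $2j$ slots, so the census lasts exactly $2j^2\ell_j$ rounds.

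The result is a list of $c$ records with proportions $\pi_1,\dots,\pi_c$. The position of the agent's own record is its class number. If its record is missing, or if $j=1$, the agent uses the list consisting of its own record with proportion one.

*Step 2 (slot length).* Call an earlier epoch *regular* if all listed records show the same slot length and number of classes for it, and every class number of that epoch occurs among them. Let $N'$ be the largest slot length of a regular epoch for which some listed record shows an alarm, with $N'=0$ if there is none. Put $N=\min\{j,N'+1\}$.

*Step 3 (sweep).* Let $\beta=\min\{b,q+1\}$. Cut $v^i$ into $\lceil q/(\beta-1)\rceil$ pieces of length $\beta-1$, and divide a message into $\lfloor b/\beta\rfloor$ blocks of length $\beta$. Assign the pairs (class, piece) in lexicographic order to the blocks of consecutive slots of length $N$.

In an assigned block, the members of the class send $1$ followed by their piece, and the others send zero. At the end of the slot, each agent divides the remaining entries of the block by the first. If the first is zero, it sets its alarm bit. It thus obtains a vector $\hat v_a$ for each class $a$, and outputs $\sum_{a=1}^c\pi_a\hat v_a$.

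*Step 4 (update).* Run as many complete sweeps as fit in the work period. In the first, the input is $x^i$ padded with zeros, and the output replaces $x^i$. In each later sweep, the input lists $\nabla f_i(x^i)$ and the upper triangle of $\nabla^2f_i(x^i)$. Read the output as a vector $g$ and a symmetric matrix $H$, and set

$$x^i\leftarrow\begin{cases}x^i-H^{-1}g,&\text{if }\|g\|\le2^{-j}\text{ and }H\text{ is nonsingular},\\ x^i-g/j,&\text{otherwise.}\end{cases}\tag{3}$$

In early epochs the agents may obtain different lists and follow different timetables. Every operation is still defined, and the epoch boundaries remain common. Put

$$T_1=D\left\lceil\frac{n\lceil q/(\beta-1)\rceil}{\lfloor b/\beta\rfloor}\right\rceil\le4qD\lceil n/b\rceil .$$

**Theorem 1.** Let Assumptions 1 and 3 hold, let $b\ge2$, and run CDN from arbitrary initial points. After finitely many rounds, all agents hold the same estimate, and every update (3) is an exact Newton step for $f$. These Newton iterates converge Q-superlinearly to $y_*$, and at least $t/T_1-O(\log^5t)$ of them are computed in the first $t$ rounds. In particular,

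$$\lim_{t\to\infty}e(t)^{1/t}=0.\tag{4}$$

If Assumption 2 also holds, the order is at least $2^{1/T_1}$.

The proof is in Appendixes B and C.

**Remark 2.** Let the penalized objective of [1] be quadratic, with Hessian $A$ and minimizer $x_*$. After $t=k(k+1)/2$ rounds, the error of DOAOC is $(I-\eta A)^t(x_0-x_*)$. So DOAOC does not in general satisfy (4), even on a fixed network and relative to its own limit. The price of (4) is that the agents of CDN store their past inputs and solve $p\times p$ linear systems locally.

***The variant of CDN and its optimality.*** In the variant CDN-A, a class transmits through the amplitude of a single coordinate. Only Step 3 changes.

In a sweep that begins in round $t$ of epoch $j$, each agent rounds its input, by a fixed rule, to a rational vector within distance $\exp(-3^t)$. Let $\iota\ge0$ be the index of this vector in a fixed enumeration of $\mathbb Q^q$. Each class is assigned one coordinate in one of $\lceil c/b\rceil$ slots. There its members send $(j+1)^{3\iota}$ and the others send zero.

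An agent that receives $z>0$ decodes the nonnegative integer nearest to $\frac13\log_{j+1}z$ and takes the vector with that index as $\hat v_a$. If $z=0$, it sets its alarm bit and takes $\hat v_a=0$.

**Theorem 2.** Let Assumptions 1 and 3 hold and let $b\ge2$. From arbitrary initial points, CDN-A satisfies (4). If Assumption 2 also holds, then

$$e(t)\le\exp\big(-2^{\,t/T_2-O(\log^5t)}\big)\quad(t\to\infty),\qquad T_2=D\lceil n/b\rceil .$$

The next theorem applies to a much larger class of methods. Call an algorithm *admissible* if it communicates through (2), has measurable rules, and lets agent $i$ access $f_i$ only by evaluating $f_i$, $\nabla f_i$ and $\nabla^2f_i$. Between rounds $t$ and $t+1$, for $t\ge0$, it may do so at up to $Q^{t+1}$ adaptively chosen points, where $Q$ is any constant. It may use identifiers, randomness, unlimited memory, discontinuous encodings and all the constants in Assumptions 1–3.

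**Theorem 3.** Let $n\ge2$, $p,b,D\ge1$ and $0<\delta\le1/(2n)$, and put $T_0=D\lceil(n-1)/b\rceil$. For every admissible algorithm with given initial points, there are

- functions $f_i$ with $(1-\delta)I\preceq\nabla^2f_i\preceq(1+\delta)I$ and $\delta$-Lipschitz Hessians, and
- doubly stochastic matrices $W(t)$, with all entries within $\delta$ of $1/n$ if $D$ divides $t$, and $W(t)=I$ otherwise,

such that, with probability one, there is $C<\infty$ for which

$$\min_i\|x^i(t)-y_*\|\ge\exp\big(-C\,2^{t/T_0}\big)\quad\text{for all }t.$$

Theorems 2 and 3 are proved in Appendixes C and D. The instances in Theorem 3 satisfy Assumptions 1–3 with $\gamma=1/(2n)$. Hence, if $b\ge2$ does not divide $n-1$, the best order that an admissible algorithm can guarantee under these assumptions is exactly

$$2^{1/(D\lceil n/b\rceil)}.$$

If $b$ divides $n-1$, the gap $T_2-T_0=D$ remains. CDN-A uses enormous amplitudes, and its purpose is to show that Theorem 3 is sharp. CDN uses no such encoding, and the logarithm of its order is optimal up to a factor depending only on $p$.

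**Remark 3.** If all weights equal $1/n$ and $b\ge q$, Newton's method has order $2$ per round. By Theorem 3 with $D=1$, arbitrarily small unknown fluctuations of these weights reduce the best order to $1+O(b/n)$. So the spectral gap, which governs the optimal linear rates in [7], does not determine the superlinear order.

***Conclusion.*** For smooth strongly convex problems, anonymous agents on an unknown, uniformly connected, time-varying directed network can reach the exact solution globally and superlinearly per round. For Lipschitz Hessians and $b\ge2$, we have determined the optimal order whenever $b$ does not divide $n-1$. The length of the transient depends on the instance, and we make no claim about finite-precision performance.

## Appendix A. Related work

The lower bound in [7] rules out rates faster than linear for a class of first-order methods in unbounded dimension. It does not conflict with Theorem 1, in which $p$ and $n$ are fixed.

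Several ingredients of CDN are known. Taking Newton steps after an exact network-wide exchange is the approach of [4]. A poll is the push-sum protocol of [8]. Rounding its result to recover exact proportions appears in [9], where a bound on $n$ is known. Distinguishing anonymous agents by their histories underlies [10], which computes exact averages in dynamic networks from separately received messages of growing size. Dividing by a transmitted constant to normalize unknown channel weights is used in [11]. Geometrically spaced amplitudes are a familiar device for fading channels with unknown gain; see [12].

Hiding a minimizer in nested regions is a classical technique [13], and lower bounds of order $\log\log(1/\varepsilon)$ for centralized second-order methods are given in [14]. The additional ingredient in Theorem 3 is Lemma 3. It shows that, in any round, all but $b$ agents reveal only a bounded amount of information to the rest of the network.

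## Appendix B. Correctness of the census and the sweeps

**Lemma 1.** Under Assumption 3, there is $j_0$ such that, in every epoch $j\ge j_0$, each agent obtains the exact list of distinct records and their exact proportions.

*Proof.* A product $B$ of $D$ consecutive weight matrices has entries at least $\gamma^D$. If $\mathbf 1^\top x=0$, then

$$\|Bx\|_1=\|(B-\gamma^D\mathbf 1\mathbf 1^\top)x\|_1\le(1-\gamma^D)\|x\|_1 .$$

Let $P$ be the matrix applied by a slot of length $j\ge D$. Column stochastic matrices do not increase the $1$-norm. So any two columns of $P$ differ by at most $\Delta_j=2(1-\gamma^D)^{\lfloor j/D\rfloor}$ in that norm. Also $P=BP'$ with $B$ as above and $P'$ column stochastic, so $P_{il}\ge\gamma^D$.

Let $\bar P_i$ be the mean of row $i$. For any set $S$ of agents,

$$\left|\frac{\sum_{l\in S}P_{il}}{\sum_lP_{il}}-\frac{|S|}n\right|=\frac{\left|\sum_{l\in S}(P_{il}-\bar P_i)\right|}{n\bar P_i}\le\gamma^{-D}\Delta_j .$$

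For large $j$, we have $j\ge n$ and the right side is less than $1/(2j^2)$. Distinct fractions with denominators at most $j$ are at least $1/j^2$ apart, so every poll returns $|S|/n$.

By induction on $h$, the list after pass $h$ consists of exactly the prefixes of length $h$ of the records. There are at most $n\le j$ of these, so none is discarded. ∎

From now on, $T=T_1$ for CDN and $T=T_2$ for CDN-A.

**Lemma 2.** Under Assumption 3, the following holds in all sufficiently late epochs. The agents follow the same timetable, a sweep lasts at most $T$ rounds, and all agents obtain the same output. For CDN, the output is $\frac1n\sum_iv^i$. For CDN-A, it is within $\exp(-3^t)$ of this average, where $t$ is the first round of the sweep.

*Proof.* We first show that the classes eventually have identical data. The record in epoch $j+1$ determines the record in epoch $j$. So the partition of the agents by their records can only become finer, and it is constant from some epoch on.

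Two agents in the same class of the final partition have equal records in every epoch. The digits $\lfloor2^hv\rfloor\bmod2$, $h\in\mathbb Z$, determine a real number $v$, because they give the 2-adic expansion of every integer $\lfloor2^hv\rfloor$. The two agents therefore have the same inputs $v^i(t)$ for all $t$.

Next we show that the alarms stop. For $j\ge j_0$, Step 2 uses the true records. Hence all agents choose the same slot length $N_j$, and epoch $j$ is itself regular. Earlier slot lengths are at most $j-1$, so $N_j=N'+1$.

In any regular epoch, including one before $j_0$, the agents share a timetable and every class has a member. If the slot length there is at least $D$, every slot applies a positive matrix and no alarm is raised. Thus $N'\le D-1$ and $N_j\le D$. Moreover, $N_j$ is nondecreasing for $j\ge j_0$, and an alarm in epoch $j$ forces $N_{j+1}>N_j$. So only finitely many epochs contain an alarm.

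Now take a late epoch. Since $c\le n$ and $N_j\le D$, a sweep lasts at most $T$ rounds. All members of a class $S$ send the same data. Agent $i$ receives these data multiplied by $w=\sum_{l\in S}P_{il}$, and $w>0$ because there is no alarm.

In CDN, the division cancels $w$. In CDN-A, we have $\gamma^D\le w\le n$, so $|\log_{j+1}w|\le1$ for large $j$ and the index is decoded correctly. The proportions are exact by Lemma 1, which gives the statements about the output. ∎

## Appendix C. Proofs of Theorems 1 and 2

We treat both algorithms together and consider only late epochs. The letter $C$ denotes constants independent of time.

By Lemma 2, the first sweep of a late epoch makes the estimates equal, and they stay equal afterwards. Denote the common estimate by $y$ and put $u=\|\nabla\bar f(y)\|$, so that

$$m\|y-y_*\|\le u\le M\|y-y_*\|.\tag{5}$$

Let $\epsilon$ be the error of a subsequent sweep that begins in round $t$ of epoch $j$. Then $\epsilon=0$ for CDN, and $\epsilon\le\exp(-3^t)\le\exp(-3^j)$ for CDN-A.

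*One-step estimates.* Let $u^+$ be the value of $u$ after the sweep. The first sweep of an epoch gives

$$u^+\le u+M\epsilon.\tag{6}$$

For a gradient step, $\nabla\bar f(y-g/j)=\nabla\bar f(y)-\bar Hg/j$ with $mI\preceq\bar H\preceq MI$. Hence, for $j\ge M$,

$$u^+\le(1-m/j)u+\epsilon.\tag{7}$$

For Newton steps, define

$$\omega(u)=\frac1m\sup\big\{\|\nabla^2\bar f(z)-\nabla^2\bar f(z')\|:\ \|z-y_*\|\le2u/m,\ \|z'-y_*\|\le2u/m\big\}.$$

This function is nondecreasing and tends to zero with $u$. Under Assumption 2, $\omega(u)\le Cu$.

The exact Newton step $d$ has length at most $u/m$, so

$$\|\nabla\bar f(y+d)\|=\left\|\int_0^1\big(\nabla^2\bar f(y+sd)-\nabla^2\bar f(y)\big)d\,\mathrm ds\right\|\le\omega(u)u .$$

We have $\|g-\nabla\bar f(y)\|\le\epsilon$ and $\|H-\nabla^2\bar f(y)\|\le2\epsilon$. For large $j$, it follows that $H\succeq\frac m2I$, and that the computed Newton step is within $C\epsilon$ of $d$ when $u\le1$. Therefore

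$$u^+\le\omega(u)u+C\epsilon\qquad(u\le1).\tag{8}$$

*Newton steps occur infinitely often.* Suppose not, and let $U_j$ be the value of $u$ at the start of epoch $j$. The epoch contains at least $2^j/T-1$ sweeps. By (6) and (7), both before and after its last sweep,

$$u\le(1-m/j)^{2^j/T-3}\,U_j+C2^j\exp(-3^j).$$

The coefficient of $U_j$ and the last term are both $o(2^{-j})$. So $U_j$ is bounded, and the right side is $o(2^{-j})$. The last sweep of a late epoch then has $\|g\|\le2^{-j}$ and produces a Newton step, a contradiction.

*Eventually every update is a Newton step.* Before a Newton step in a late epoch $j$, we have $u\le2^{-j}+\epsilon\le2^{1-j}$. By (8), $u^+\le2^{-j-2}$.

The next update (3) takes place in epoch $j$ or $j+1$, after at most one sweep of type (6). It therefore has

$$\|g\|\le2^{-j-2}+(M+1)\exp(-3^j)\le2^{-j-1},$$

and is again a Newton step. By induction, all later updates are Newton steps, and $u\to0$.

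*Counting rounds.* Number these final Newton steps by $\nu=1,2,\dots$, and let $\nu(t)$ be the number completed by round $t$. Only $O(\log t)$ epochs have begun by then. A late epoch $j$ spends $O(j^4)$ rounds on its census, and at most $2T$ rounds on its first sweep and its unused remainder. Hence

$$\nu(t)\ge t/T-O(\log^5t).\tag{9}$$

*Rates.* For CDN, $\epsilon=0$. The steps are exact and the first sweep of an epoch leaves $y$ unchanged. So (5) and (8) give Q-superlinear convergence.

For either algorithm, let $u_\nu$ be the largest value of $u$ between Newton steps $\nu$ and $\nu+1$. Sweeps that follow step $\nu$ begin after round $\nu$. So (6) and (8) give, for large $\nu$,

$$u_{\nu+1}\le\omega(u_\nu)u_\nu+C\exp(-3^\nu).$$

Since $\omega(u_\nu)\to0$, we obtain $u_\nu=O(\rho^\nu)$ for every $\rho>0$. Together with (5) and (9), this proves (4).

Under Assumption 2, $u_{\nu+1}\le C(u_\nu^2+\exp(-3^\nu))$. With this $C$, the numbers $V_\nu=2Cu_\nu$ satisfy

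$$V_{\nu+1}\le\tfrac12V_\nu^2+2C^2\exp(-3^\nu).$$

Choose a large $\nu_0$ such that $V_{\nu_0}\le1/2$ and $2C^2\exp(-3^\nu)\le\frac12\,2^{-2^{\nu+1}}$ for all $\nu\ge\nu_0$. Induction gives $V_\nu\le2^{-2^{\nu-\nu_0}}$ for $\nu\ge\nu_0$. By (5) and (9),

$$e(t)\le\exp\big(-2^{\,t/T-O(\log^5t)}\big).$$

This completes both proofs. ∎

## Appendix D. Proof of Theorem 3

We draw the functions and the matrices at random, independently of each other and of the algorithm, and prove that the bound holds almost surely. Fubini's theorem then provides a fixed instance.

It suffices to treat $p=1$. For larger $p$, add $\frac12(y_2^2+\dots+y_p^2)$ to each function and apply the argument to the first coordinate.

Call the computation between rounds $t$ and $t+1$ *stage* $t$, and call an evaluation point a *query*. We count each estimate as a further query. Rounds with $W(t)=I$ convey nothing, so we may merge $D$ consecutive stages into one. After enlarging $Q\ge1$, we may therefore assume $D=1$. Put $R=\lceil(n-1)/b\rceil$.

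### D.1 The weights

Let the $W(t)$ be independent and uniformly distributed on the polytope of doubly stochastic matrices whose entries are within $\delta$ of $1/n$. This polytope has nonempty interior in the affine space of matrices with unit row and column sums.

Let $S\in\mathbb R^{n\times b}$ have the messages of a round as its rows, and let $S_{-i}$ be $S$ without row $i$. Let $\Pi$ be the orthogonal projector onto

$$\{\lambda\in\mathbb R^n:\ \mathbf 1^\top\lambda=0,\ S^\top\lambda=0\}.$$

Call agent $i$ *quiet* in this round if $\Pi_{ii}\ge n^{-2}$.

**Lemma 3.** Let $n\ge b+2$.

(a) At most $b$ agents are not quiet.

(b) There are a constant $C_0=C_0(n,\delta)$ and a probability kernel $\mu$ with the following property. For every $S$ and every quiet agent $i$, the law of $(WS)_{-i}$ is at most $C_0\,\mu(\cdot\mid S_{-i})$.

*Proof.* (a) The rank of $\Pi$ is at least $n-b-1\ge1$. Since $\Pi\mathbf 1=0$, each diagonal entry is at most $1-1/n$. If $b+1$ agents were not quiet, then

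$$\operatorname{tr}\Pi<\frac{b+1}{n^2}+(n-b-1)\Big(1-\frac1n\Big)<n-b-1,$$

which is impossible.

(b) The vector $\lambda=\Pi e_i$ satisfies $\|\lambda\|^2=\lambda_i=\Pi_{ii}$. Put $\alpha_l=-\lambda_l/\lambda_i$ for $l\ne i$. Then

$$s^i=\sum_{l\ne i}\alpha_ls^l,\qquad\sum_{l\ne i}\alpha_l=1,\qquad|\alpha_l|\le n .$$

Let $W'$ be $W$ without row and column $i$. The rest of column $i$ is $w=\mathbf 1-W'\mathbf 1$. Hence

$$(WS)_{-i}=GS_{-i},\qquad G=W'+w\alpha^\top .$$

The matrix $G$ belongs to the fixed compact set $\mathcal K$ of $(n-1)\times(n-1)$ matrices with unit row sums and entries of modulus at most $n+1$.

The map $W\mapsto W'$ is an affine bijection from the matrices with unit row and column sums onto $\mathbb R^{(n-1)\times(n-1)}$. So $W'$ has a bounded density.

The map $W'\mapsto(G,w)$ is an affine bijection onto $\{G:G\mathbf 1=\mathbf 1\}\times\mathbb R^{n-1}$, with inverse $W'=G-w\alpha^\top$. Replacing $\alpha$ by another vector $\alpha'$ of sum one composes it with the shear $(G,w)\mapsto(G+w(\alpha'-\alpha)^\top,w)$. Its Jacobian is therefore independent of $\alpha$.

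Integrating out $w\in[0,1]^{n-1}$ shows that $G$ has a density on $\mathcal K$ bounded in terms of $n$ and $\delta$ only. It remains to define $\mu(\cdot\mid S_{-i})$ as the law of $G_0S_{-i}$, with $G_0$ uniform on $\mathcal K$. ∎

### D.2 The functions

Fix a smooth function $\chi$ supported in $(-1,1)$ with $\chi(s)=s$ on $[-1/2,1/2]$. Choose $\kappa\in(0,1]$ with $\kappa\|\chi''\|_\infty\le\delta$ and $\kappa\|\chi'''\|_\infty\le\delta$. Let $X_{ik}$, for $1\le i\le n$ and $k\ge0$, be independent and uniform on $[0,1]$. Define

$$r_0=\frac18,\quad r_{k+1}=\mathrm e^{-k^2}r_k^2,\qquad z_0=0,\quad z_{k+1}=z_k+\frac{\kappa r_k^2}n\sum_{i=1}^nX_{ik},$$

$$f_i(y)=\frac{y^2}2-\kappa\sum_{k\ge0}X_{ik}\,r_k^3\,\chi\Big(\frac{y-z_k}{r_k}\Big).\tag{10}$$

Since $\sum_kk^22^{-k}<\infty$, we have $r_k\ge\exp(-C_12^k)$ for an absolute constant $C_1$.

Term $k$ of (10) is supported in $I_k=[z_k-r_k,z_k+r_k]$. Moreover,

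$$|z_{k+1}-z_k|+r_{k+1}\le2r_k^2\le r_k/4 .$$

So the intervals are nested, and term $k$ is affine on $I_{k+1}$. The second derivatives of different terms therefore have disjoint supports, and so do the third derivatives. The series converges in $C^2$. It follows that $|f_i''-1|\le\delta$ and that $f_i''$ is $\delta$-Lipschitz.

The point $y_*=\lim z_k$ satisfies $|y_*-z_k|\le r_k/4$ for all $k$. It is the minimizer, because

$$\bar f'(y_*)=y_*-\sum_k(z_{k+1}-z_k)=0 .$$

### D.3 The time needed to pass one level

Let $\tau_k$ be the first stage in which some agent queries a point of $I_k$, with $\tau_k=\infty$ if there is none. Clearly $\tau_{k+1}\ge\tau_k$. We claim that

$$\mathbb P(\tau_k=t,\ \tau_{k+1}<t+R)\le C_2\,Q^t\mathrm e^{-k^2},\tag{11}$$

with $C_2$ independent of $k$ and $t$.

Fix $k$, $t$ and an agent $i$. Let $\mathcal F$ be the $\sigma$-field generated by

- the random choices of the algorithm and the matrices $W(1),\dots,W(t)$;
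- all $X_{lk'}$ with $k'<k$;
- the $X_{lk}$ with $l\ne i$.

Answers to queries outside $I_k$ involve only the terms of (10) with index less than $k$. Hence $A_0=\{\tau_k\ge t\}$ belongs to $\mathcal F$, and on $A_0$ the run up to the end of round $t$ is determined by $\mathcal F$.

*A simulation without agent $i$.* On $A_0$, take $0\le h<R$ and arrays $Y_1,\dots,Y_h\in\mathbb R^{(n-1)\times b}$. Continue the agents other than $i$ through stages $t,\dots,t+h$, giving them these arrays as received messages. Answer their queries using (10) truncated after term $k$.

This simulation depends only on $\mathcal F$ and the arrays. It makes at most $nRQ^{t+R}$ queries. For $h\ge1$, denote its messages in round $t+h$ by $S_h(Y_1,\dots,Y_{h-1})$.

Let $\mu_h$ be the law of $(Y_1,\dots,Y_h)$ when each $Y_a$ is drawn in turn from $\mu(\cdot\mid S_a(Y_1,\dots,Y_{a-1}))$. This law depends only on $\mathcal F$. If $h\ge1$, then $R\ge2$ and $n\ge b+2$, so Lemma 3 is available. For $h=0$ there is nothing to draw.

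*Comparison with the true run.* For $h\ge1$, let $A_h$ be the event that

- $A_0$ holds;
- agent $i$ is quiet in rounds $t+1,\dots,t+h$;
- no other agent queries $I_{k+1}$ before stage $t+h$.

Let $\hat Y_1,\dots,\hat Y_h$ be the arrays that the other agents actually receive. Let $\mathcal G$ be generated by $\mathcal F$ and all the variables $X_{lk'}$. For every nonnegative measurable function $\Psi$, which may also depend on $\mathcal G$,

$$\mathbb E\big[1_{A_h}\Psi(\hat Y_1,\dots,\hat Y_h)\mid\mathcal G\big]\le C_0^h\,1_{A_0}\int\Psi\,\mathrm d\mu_h.\tag{12}$$

This is trivial for $h=0$. For $h\ge1$, the event $A_h$ is determined before $W(t+h)$ is drawn. On it, agent $i$ is quiet and the others send $S_h(\hat Y_1,\dots,\hat Y_{h-1})$. Condition on $\mathcal G$ and all earlier matrices, and apply Lemma 3(b) to integrate out $\hat Y_h$. Since $A_h\subset A_{h-1}$, induction gives (12).

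Let $E_{i,h}$ be the event that $A_h$ holds and some agent other than $i$ queries $I_{k+1}$ in stage $t+h$. On this event, the simulation fed with the true arrays reproduces that agent's queries up to and including its first one in $I_{k+1}$. We therefore apply (12) with $\Psi$ the indicator that some simulated query lies in $I_{k+1}$.

Given $\mathcal F$, the variable $X_{ik}$ is still uniform. So $z_{k+1}$ is uniform on an interval of length $\kappa r_k^2/n$, and a fixed point lies in $I_{k+1}$ with probability at most $2n\mathrm e^{-k^2}/\kappa$. Neither $\mu_h$ nor the simulation depends on $X_{ik}$. Fubini's theorem gives

$$\mathbb P(E_{i,h})\le C_0^h\,nRQ^{t+R}\cdot\frac{2n}\kappa\,\mathrm e^{-k^2}.\tag{13}$$

*Proof of (11).* We have $b(R-1)\le n-2$. By Lemma 3(a), at least two agents are quiet in all of the rounds $t+1,\dots,t+R-1$. When $R=1$, this holds vacuously.

On the event in (11), some agent queries $I_{k+1}$ during stages $t,\dots,t+R-1$, and no agent does so earlier. One of the two quiet agents, say $i$, is different from the querying agent. Hence $E_{i,h}$ occurs for some $h<R$. Summing (13) over $i$ and $h$ proves (11).

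### D.4 Completion of the proof

The right side of (11) is summable over all pairs $(k,t)$ with $0\le t\le Rk$. By the Borel–Cantelli lemma, almost surely every large $k$ satisfies $\tau_k>Rk$ or $\tau_{k+1}\ge\tau_k+R$. In both cases,

$$R(k+1)-\tau_{k+1}\le\max\{R,\ Rk-\tau_k\}.$$

So almost surely there is a finite $K\ge0$ with $\tau_k\ge Rk-K$ for all $k$.

Given $t$, take $k=\lfloor(t+K)/R\rfloor+1$. Then $\tau_k>t$, so every estimate $x^i(t)$ lies outside $I_k$. Since $|y_*-z_k|\le r_k/4$,

$$|x^i(t)-y_*|\ge\tfrac34r_k\ge\tfrac34\exp(-C_12^k)\ge\exp\big(-C\,2^{t/R}\big)$$

for a finite $C$ independent of $t$. For general $D$, the original time $t$ lies in the merged stage $\lfloor t/D\rfloor$, which replaces $R$ by $DR=T_0$. ∎

## References

1. Xu Y M, Guo Z Y, Lu K H, et al. Distributed optimization algorithm with superlinear convergence rate. Sci China Inf Sci, 2026, 69: 199203
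2. Jakovetić D, Krejić N, Malaspina G. Distributed inexact Newton method with adaptive step sizes. arXiv:2305.13985
3. Agafonov A, Novitskii A, Rogozin A, et al. Decentralized inexact cubic Newton method with consensus procedure. arXiv:2605.21169
4. Zhang J, You K, Başar T. Distributed adaptive Newton methods with global superlinear convergence. Automatica, 2022, 138: 110156
5. Sundaram S, Hadjicostis C N. Finite-time distributed consensus in graphs with time-invariant topologies. In: Proceedings of the American Control Conference, 2007
6. Nedić A, Olshevsky A, Shi W. Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM J Optim, 2017, 27: 2597–2633
7. Kovalev D, Gasanov E, Gasnikov A, et al. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. In: Advances in Neural Information Processing Systems, 2021
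8. Kempe D, Dobra A, Gehrke J. Gossip-based computation of aggregate information. In: Proceedings of FOCS, 2003
9. Charron-Bost B, Lambein-Monette P. Know your audience. arXiv preprint, 2023
10. Di Luna G A, Viglietta G. Computing in anonymous dynamic networks is linear. In: Proceedings of FOCS, 2022
11. Molinari F, Stańczak S, Raisch J. Exploiting the superposition property of wireless communication for average consensus problems in multi-agent systems. In: Proceedings of the European Control Conference, 2018
12. Lapidoth A, Moser S M. Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels. IEEE Trans Inf Theory, 2003, 49: 2426–2467
13. Nemirovsky A S, Yudin D B. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983
14. Arjevani Y, Shamir O, Shiff R. Oracle complexity of second-order methods for smooth convex optimization. Math Program, 2019, 178: 327–360
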